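# On the attainability of the Slepian–Bangs bound for multivariate elliptically contoured distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For elliptically contoured (EC) data, the Slepian–Bangs formula gives a local lower bound that presupposes the density generator and can vanish in spiky clutter. We establish what can be achieved from finitely many snapshots with an unknown generator. The starting point is an inequality, valid for two or more sensors and any modular variate, that compares a ratio of Mahalanobis distances with a Gaussian likelihood ratio of known noise power. It yields a generator-free oracle inequality for arbitrary models of the mean and scatter and for arbitrary priors. Without a prior, one tuning-free estimator has error $O(p\log(mKMT))$ in a capped Gaussian distance. This holds for every rational model of degree $m$ with $p$ parameters, $M$ sensors, $T$ snapshots and scatter range $K$. For linear signal models the error is $O(p)$, which is optimal for every design and every texture sequence, even when the textures are known.

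## 1. Introduction

In array processing, the Cramér–Rao bound (CRB) serves as a forecast of the accuracy that a good estimator will reach. Consider $T$ independent snapshots $x_t\in\mathbb C^M$ from an EC distribution with mean $\mu_t(\theta)$, scatter matrix $\Sigma(\theta)$ and density generator $g$. Besson and Abramovich [1] obtained the Fisher information matrix (FIM) in closed form. Under the normalization $|\Sigma(\theta)|=1$, it is

$$
F(j,k)=\frac{2\,\mathbb E[Q\phi^2(Q)]}{M}\sum_{t=1}^T\mathrm{Re}\big[\partial_j\mu_t^H\,\Sigma^{-1}\partial_k\mu_t\big]+\frac{T\,\mathbb E[Q^2\phi^2(Q)]}{M(M+1)}\mathrm{Tr}\{\Sigma^{-1}\partial_j\Sigma\,\Sigma^{-1}\partial_k\Sigma\},\tag{1}
$$

where $Q$ is the squared modular variate and $\phi=g'/g$.

Three obstacles stand between (1) and a forecast. The generator is rarely known. The bound is local, so it says nothing about gross errors at finite $T$. Finally, the first coefficient is infinite for sufficiently spiky K-distributed clutter [2]. Semiparametric versions of (1) address the first obstacle [3], but they remain local lower bounds.

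A natural benchmark is the accuracy available when the noise power of every snapshot is known. The cost of not knowing these powers has been studied since Neyman and Scott [4]. For an unstructured scatter matrix and a known mean, Tyler's estimator [5] attains the Gaussian finite-sample rate [6]. For a common mean in white noise, the known-power rate, with the best sample left out, is attained in dimension $\Omega(\log T)$ [7]. Compton and Valiant [8] attain it up to polylogarithmic factors already in real dimension two. With scalar observations it is out of reach in general, and other rates prevail [7–10].

We know of no corresponding result in the generality of (1), where the mean varies with $t$ and both mean and scatter are structured. This paper provides such results for every $M\ge2$:

1. Theorem 1 compares an arbitrary EC snapshot with a Gaussian snapshot of known power.
2. Theorem 2 covers every model with mutually comparable scatter matrices, and every prior. A generator-free posterior matches an observer who is told the powers to relative accuracy about $M^{-1/2}$, up to constant factors in risk and sample size.
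3. Theorem 3 gives a prior-free bound for all rational models, uniformly in the modular variates.
4. Theorem 4 removes its logarithm for all linear signal models and gives a matching lower bound on every instance.

## 2. A brief review of the model and of its Gaussian counterpart

Throughout, $M\ge2$, and $c,C$ denote positive absolute constants that may change from line to line. We observe

$$
x_t=\mu_t(\theta_0)+\sqrt{Q_t}\,\Sigma(\theta_0)^{1/2}u_t,\qquad t=1,\dots,T,\tag{2}
$$

where $\theta_0\in\Theta$ and the $u_t$ are independent and uniform on the unit sphere of $\mathbb C^M$. The $Q_t$ are *arbitrary unknown positive numbers*. They absorb the scale, so we take $|\Sigma(\theta)|=1$.

By conditioning, (2) covers every joint law of the $Q_t$ that is independent of the $u_t$. This includes both the EMS and EVS families of [1]. It also includes compound-Gaussian noise with textures $\tau_t$, for which $Q_t=\tau_t\gamma_t$ with independent $\gamma_t\sim\mathrm{Gamma}(M,1)$.

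Our estimators use only the Mahalanobis distances

$$
R_t(\theta)=\|\Sigma(\theta)^{-1/2}(x_t-\mu_t(\theta))\|.
$$

Write $\Sigma_0=\Sigma(\theta_0)$ and $r_t=R_t(\theta)/R_t(\theta_0)$. Then

$$
r_t^2=(u_t-z_t)^HW(u_t-z_t),\quad W=\Sigma_0^{1/2}\Sigma(\theta)^{-1}\Sigma_0^{1/2},\quad z_t=\frac{\Sigma_0^{-1/2}(\mu_t(\theta)-\mu_t(\theta_0))}{\sqrt{Q_t}},\tag{3}
$$

and $|W|=1$.

The *Gaussian counterpart* of (2) is the model $\mathbb C\mathcal N(\mu_t(\theta),\sigma_t^2\Sigma(\theta))$ with known powers $\sigma_t^2=Q_t/M$. For one snapshot and $0\le b\le1$, its Chernoff distance $-\log\int p_{\theta_0}^{1-b}p_\theta^{\,b}$ equals $D_b+MN_b$, where

$$
D_b=\log|(1-b)I+bW|,\qquad N_b=b(1-b)\,z_t^HW\big((1-b)I+bW\big)^{-1}z_t.\tag{4}
$$

Both terms are nonnegative. The Chernoff distance is concave in $b$ by Hölder's inequality, and it vanishes at $b=0,1$.

Let $e^{y_i}$ be the eigenvalues of $W$, so that $\sum_i y_i=0$. The Bhattacharyya distance ($b=1/2$) and the Kullback–Leibler divergence are

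$$
\begin{aligned}
\mathcal B_t&=\sum_i\log\cosh(y_i/2)+\tfrac M2\,z_t^HW(I+W)^{-1}z_t,\\
\mathcal K_t&=\sum_i(e^{y_i}-1-y_i)+M\,z_t^HWz_t.
\end{aligned}\tag{5}
$$

In a smooth model, $\sum_t\mathcal B_t=\frac18h^TFh+o(\|h\|^2)$, where $h=\theta-\theta_0$ and $F$ is the Slepian–Bangs matrix of the counterpart. Thus $\sum_t\mathcal B_t$ is a global version of the Slepian–Bangs quadratic form. Attaining the CRB up to a constant corresponds to making it $O(p)$.

In Sections 4 and 5 we assume that, for some $K\ge1$,

$$
\Sigma(\theta)\preceq K\,\Sigma(\theta')\quad\text{for all }\theta,\theta'\in\Theta.\tag{6}
$$

A known scatter matrix corresponds to $K=1$. Under (6),

$$
\mathcal K_t\le4K\,\mathcal B_t.\tag{7}
$$

Indeed, $e^y-1-y$ and $\log\cosh(y/2)$ both vanish at $0$, and their derivatives have ratio $2(1+e^y)\le4K$ for $y\le\log K$. In an eigenbasis of $W$, the coefficients of the two quadratic terms in (5) have the same ratio.

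## 3. The comparison inequality for EC distributions

Fix $t$ and $\theta$, and drop the index $t$. We bound $\mathbb E\,r^{-k}$ for an integer $1\le k\le2M-2$. Put $a=k/2$ and $\nu=M-1-a$, and identify $\mathbb C^M$ with $\mathbb R^{2M}$.

Suppose first that $\nu>0$, and let $n\sim\mathbb C\mathcal N(0,\nu^{-1}I)$. If $P$ is a real $k\times2M$ matrix with orthonormal rows, the densities of $Pu$ and $Pn$ are

$$
\frac{\Gamma(M)}{\pi^a\,\Gamma(M-a)}(1-\|y\|^2)_+^{\nu}\qquad\text{and}\qquad\Big(\frac\nu\pi\Big)^ae^{-\nu\|y\|^2}.
$$

Since $1-s\le e^{-s}$, every nonnegative function $f$ of $k$ real linear forms satisfies

$$
\mathbb Ef(u)\le\frac{\Gamma(M)}{\Gamma(M-a)\,\nu^a}\,\mathbb Ef(n).\tag{8}
$$

The function $r^{-k}$ is an increasing limit of mixtures of such functions. Indeed, if $G$ is a $k\times2M$ standard real Gaussian matrix, then

$$
\mathbb E_G\big[\epsilon^{-k}e^{-\|Gw\|^2/(2\epsilon^2)}\big]=(\epsilon^2+\|w\|^2)^{-k/2}.
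$$

Taking $w=W^{1/2}(u-z)$ and letting $\epsilon\downarrow0$ shows that (8) applies to $r^{-k}$.

To evaluate the right-hand side, let $q=(n-z)^HW(n-z)$ and use

$$
q^{-a}=\frac{\nu^a}{\Gamma(a)}\int_0^\infty s^{a-1}e^{-\nu sq}\,ds,\qquad
\mathbb Ee^{-\nu sq}=\frac{\exp\{-\nu\,z^HsW(I+sW)^{-1}z\}}{|I+sW|}.
$$

The substitution $s=b/(1-b)$ produces the weight

$$
\frac{\Gamma(M)}{\Gamma(a)\Gamma(M-a)}\,b^{a-1}(1-b)^{M-a-1},
$$

which is exactly a Beta density. Hence

$$
\mathbb E\,r^{-k}\le\mathbb E_b\exp\Big\{-D_b-\frac{\nu}{1-b}N_b\Big\},\qquad b\sim\mathrm{Beta}(a,M-a).\tag{9}
$$

If $\nu=0$, the density of $Pu$ is constant on the unit ball. Bound the indicator of that ball by $e^{\nu'}e^{-\nu'\|y\|^2}$, repeat the calculation with $\nu'>0$, and let $\nu'\downarrow0$. This proves (9) in that case too.

Now take $k=M-1$, so that $a=\nu=(M-1)/2\ge M/4$. By concavity of the Chernoff distance,

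$$
D_b+\frac{\nu}{1-b}N_b\ge\tfrac14(D_b+MN_b)\ge\tfrac12\min(b,1-b)\,\mathcal B\ge\frac{Y\mathcal B}{8},\qquad Y=4b(1-b).
$$

Symmetrizing $\mathrm{Beta}(a,a+1)$ under $b\mapsto1-b$ gives $\mathrm{Beta}(a,a)$, so $Y\sim\mathrm{Beta}(a,1/2)$. If $\gamma\sim\mathrm{Gamma}(M/2,1)$ is independent of $Y$, then $Y\gamma\sim\mathrm{Gamma}(a,1)$. Jensen's inequality in $\gamma$ gives

$$
\mathbb Ee^{-Y\mathcal B/8}\le\mathbb Ee^{-Y\gamma\mathcal B/(4M)}=\Big(1+\frac{\mathcal B}{4M}\Big)^{-a}.
$$

Finally, $\mathbb E\,r^2=\mathrm{Tr}\,W/M+z^HWz=1+\mathcal K/M$. Together with the monotonicity of power means, these calculations prove the following.

**Theorem 1 (comparison with the Gaussian counterpart).** *For any two mean–scatter pairs with unit determinants and any $Q_t>0$,*

$$
\mathbb E\,r_t^{-(2M-2)}\le1\tag{10}
$$

*and*

$$
1+\frac{\mathcal B_t}{4M}\;\le\;\Big(\mathbb E\,r_t^{-(M-1)}\Big)^{-2/(M-1)}\;\le\;\mathbb E\,r_t^2\;=\;1+\frac{\mathcal K_t}{M}.\tag{11}
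$$

For $W=I$, (10) follows from Newton's theorem on the potential of a sphere. For $z=0$, it follows from the normalization of the angular Gaussian density. Theorem 1 allows the mean and the scatter to change together, and it quantifies their separation.

The exponent in (10) cannot be increased. For $W=I$ and any real $k>0$,

$$
\mathbb E\,r^{-k}=1+\frac{k(k+2-2M)}{4M}\|z\|^2+o(\|z\|^2).
$$

Inequality (10) says that the improper generator $g(q)=q^{-(M-1)}$ yields likelihood ratios of mean at most one under every EC distribution. For example, by Markov's inequality, any probability measure $\pi$ on $\Theta$ gives a generator-free confidence region of level at least $1-\alpha$:

$$
\Big\{\theta:\ \int\prod_t\big(R_t(\theta)/R_t(\theta')\big)^{2M-2}\,\pi(d\theta')<1/\alpha\Big\}.
$$

## 4. The risk for arbitrary models

Let the model be any measurable family satisfying (6), and let $\pi$ be any probability measure on $\Theta$. We study the following posterior and loss:

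$$
\Pi(d\theta)\propto\prod_{t=1}^TR_t(\theta)^{-(M-1)}\,\pi(d\theta),\qquad
\mathcal L=\mathcal L(\theta_0,\theta)=\sum_{t=1}^TM\log\Big(1+\frac{\mathcal B_t}M\Big).\tag{12}
$$

The loss is within a factor $\log2$ of $\sum_t\mathcal B_t$ when no $\mathcal B_t$ exceeds $M$.

Bounding risk and information through the prior integral

$$
\Phi(s)=-\log\int e^{-s\mathcal L}\,d\pi
$$

is a method of Haussler and Opper [11] and Zhang [12]. We apply it in opposite directions to two experiments, so that the prior integral cancels.

The second experiment is that of an *informed observer*. This observer knows the $\sigma_t^2$ and receives independent Student snapshots, in the parametrization of [1], with $M$ degrees of freedom, mean $\mu_t(\theta_0)$ and scatter $\sigma_t^2\Sigma_0$. Each snapshot is retained independently with probability $1/(128K)$. Let $\Pi^\circ$ be the observer's exact posterior under $\pi$.

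This Student noise is Gaussian noise whose power is known to relative accuracy about $M^{-1/2}$. That is the accuracy with which a snapshot could measure its own power if $\theta_0$ were known. By [1], both coefficients in (1) are then $2M/(2M+1)$ times their Gaussian values.

We repeatedly use $\log(1+sy)\le s\log(1+y)$ for $s\ge1$ and $y\ge0$. Put $\Lambda(\theta)=\prod_tr_t^{-(M-1)}$. Equations (7) and (11), with Jensen's inequality, give

$$
\mathbb E\Lambda\le e^{-\mathcal L/16},\qquad\mathbb E\log\Lambda\ge-2K\mathcal L.\tag{13}
$$

In particular, $\Pi$ is almost surely well defined.

In the coordinates of (3), the observer's noise $v$ has density proportional to $(1+\|v\|^2)^{-2M}$, and $(1+\|v\|^2)^{-1}\sim\mathrm{Beta}(M,M)$. The divergence for one retained snapshot is therefore

$$
2M\,\mathbb E\log\frac{1+(v-z_t)^HW(v-z_t)}{1+\|v\|^2}\le2M\log\Big(1+\frac{\mathcal K_t}{2M}\Big)\le4KM\log\Big(1+\frac{\mathcal B_t}M\Big).
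$$

Hence the observer's likelihood ratio $\Lambda^\circ(\theta)$ satisfies

$$
\mathbb E\Lambda^\circ=1,\qquad\mathbb E\log\Lambda^\circ\ge-\mathcal L/32.\tag{14}
$$

For the probability measure $\rho\propto e^{-s\mathcal L}\pi$, Jensen's inequality gives

$$
\log\int\Lambda\,d\pi\ge-\Phi(s)+\int(\log\Lambda+s\mathcal L)\,d\rho,
$$

and likewise for $\Lambda^\circ$. Fubini's theorem applies because $\mathbb E\log^+\Lambda\le1$ and $\int\mathcal L\,d\rho<\infty$. Consequently,

$$
\mathbb E\log\int\Lambda\,d\pi\ge-\Phi(2K),\qquad\mathbb E\log\int\Lambda^\circ d\pi\ge-\Phi(1/32).\tag{15}
$$

Now apply Jensen's inequality under each posterior, and then to the expectation of each numerator. Using (13)–(15), we obtain

$$
\frac1{32}\,\mathbb E\int\mathcal L\,d\Pi\le\mathbb E\log\frac{\int e^{\mathcal L/32}\Lambda\,d\pi}{\int\Lambda\,d\pi}\le\Phi(2K)-\Phi(1/32),
$$

$$
-2K\,\mathbb E\int\mathcal L\,d\Pi^\circ\le\mathbb E\log\frac{\int e^{-2K\mathcal L}\Lambda^\circ d\pi}{\int\Lambda^\circ d\pi}\le\Phi(1/32)-\Phi(2K).
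$$

Adding the two lines eliminates $\Phi$.

It remains to compare $\Pi^\circ$ with the observer's best estimator. For any three laws, Jensen's inequality gives

$$
2\mathcal B(P,P')\le\mathrm{KL}(P''\|P)+\mathrm{KL}(P''\|P').
$$

By (7), it follows that $\mathcal L(\theta,\theta')\le2K[\mathcal L(\theta,\theta'')+\mathcal L(\theta',\theta'')]$. When $\theta_0\sim\pi$, a draw from $\Pi^\circ$ and $\theta_0$ have the same law given the observer's data. The Bayes risk of that draw is thus at most $4K$ times that of any $\Theta$-valued estimator. We have proved the following.

**Theorem 2 (generator-free oracle inequality).** *For every model satisfying (6), every prior $\pi$, every $\theta_0\in\Theta$, every $T$ and all $Q_1,\dots,Q_T>0$,*

$$
\mathbb E\int\mathcal L\,d\Pi\;\le\;64K\;\mathbb E\int\mathcal L\,d\Pi^\circ.\tag{16}
$$

*When $\theta_0\sim\pi$, the risk of a draw from $\Pi$ is at most $256K^2$ times the smallest Bayes risk available to the informed observer.*

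Inequality (16) has no logarithmic factor and no remainder. It assumes neither smoothness, identifiability nor finite dimension. It therefore also applies in the threshold region and to generators for which (1) is infinite.

The theorem extends to nominal powers. Suppose $Q_t=M\sigma_t^2\xi_t$ with independent $\xi_t$, and define the loss and the observer from the fixed $\sigma_t^2$. With $a=(M-1)/2$, assume

$$
\mathbb E\max(1,\xi_t)^a\le\kappa^a,\qquad\mathbb E\max(1,1/\xi_t)\le\kappa.
$$

Given $\xi_t$, the Bhattacharyya distance in (11) is at least $\mathcal B_t/\max(1,\xi_t)$, and the divergence is at most $\mathcal K_t\max(1,1/\xi_t)$. The map $s\mapsto(1+ys^{-1/a})^{-a}$ is increasing and concave, since its derivative is $y(s^{1/a}+y)^{-a-1}$. By Jensen's inequality, (13) holds with $16\kappa$ and $2K\kappa$ in place of $16$ and $2K$. Thus (16) holds with factor $64K\kappa^2$ and retention probability $1/(128K\kappa)$.

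Gamma moments show that $\kappa$ can be taken absolute in two cases of interest. One is compound-Gaussian noise with $\sigma_t^2=\tau_t$. The other is the observer's own Student noise.

## 5. The risk for rational models

We now dispense with the prior. Define

$$
\Psi(\theta,\theta')=\sum_{t=1}^T\frac{R_t(\theta)-R_t(\theta')}{R_t(\theta)+R_t(\theta')},\qquad\Upsilon(\theta)=\sup_{\theta'\in\Theta}\Psi(\theta,\theta'),\tag{17}
$$

with $0/0=0$. Let $\hat\theta$ be any estimator that minimizes $\Upsilon$ to within $1/(MT)$. This is the $\rho$-estimator construction of Baraud and Birgé [13], with their function $\psi(r)=(r-1)/(r+1)$. Here it is applied to Mahalanobis distances instead of probability densities.

For $0<w\le M$, any $D(\theta)\ge0$ and any number $E$,

$$
w\Psi(\theta,\theta_0)\ge D(\theta)-E\ \text{ for all }\theta\quad\Longrightarrow\quad D(\hat\theta)\le2E+1.\tag{18}
$$

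Indeed, antisymmetry gives $w\Upsilon(\theta_0)\le E$, whence $D(\hat\theta)-E\le w\Upsilon(\hat\theta)\le E+1$.

Let $\ell(r)=\log(1+\psi(r))=\log\frac{2r}{1+r}$, so that $\ell\le\psi$. Fix a smooth function $\chi:[0,\infty)\to[-1,0.7]$ such that

$$
\ell\le\chi\le\psi,\qquad\chi=-1\text{ on }[0,0.1],\qquad\chi=0.7\text{ on }[7,\infty).
$$

One is obtained by gluing, with a partition of unity, the admissible choices $-1$ on $[0,0.2)$, $\psi$ on $(0.1,5)$, $\ell$ on $(4,7)$ and $0.7$ on $(6,\infty)$.

Put $y=\min(1,\mathcal B_t/M)$. By (11), $\|1/r_t\|_{L^{M-1}}\le(1+y/4)^{-1/2}\le1-y/10$. Since $e^{-\chi(r)}\le(1+1/r)/2$, Minkowski's inequality gives

$$
\mathbb Ee^{-(M-1)\chi(r_t)}\le(1-y/20)^{M-1}\le e^{-\min(M,\mathcal B_t)/40}.\tag{19}
$$

Call the model *rational of degree $m\ge1$* if $\Theta\subset\mathbb R^p$ and $\Sigma(\theta)=S(\theta)/|S(\theta)|^{1/M}$, where the real and imaginary parts of the entries of $S$ and of the $\mu_t$ are ratios of polynomials of degree at most $m$. The denominators must not vanish on $\Theta$, which is otherwise arbitrary.

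To make (19) uniform in $\theta$, we partition $\Theta$. Under (6), the eigenvalues of $W$ lie in $[1/K,K]$. If $\|z_t\|\ge8K$, then $r_t\ge7$ and $\mathcal B_t\ge M$. In that case $\chi(r_t)=0.7$ and $\min(M,\mathcal B_t)=M$.

For the other indices, put $V=W^{-1}/\mathrm{Tr}\,W^{-1}$, so that $W=|V|^{1/M}V^{-1}$. The pair $(V,z_t)$ lies in the convex set

$$
\mathrm{Tr}\,V=1,\qquad V\succeq I/(MK^2),\qquad\|z_t\|\le8K.
$$

On this set, $\chi(r_t)$ and $\min(M,\mathcal B_t)$ are Lipschitz in the real coordinates of $(V,z_t)$, with constant at most $(KM)^C$, uniformly in $u_t$.

Put two parameters in the same cell when both of the following hold:

- They have the same set $\{t:\|z_t\|<8K\}$.
- Each real coordinate of $V$, and of each $z_t$ indexed by that set, falls in the same interval of a grid of mesh $(KMT)^{-C}$.

For $C$ large, $\chi(r_t)$ and $\min(M,\mathcal B_t)$ vary by at most $1/(MT)$ within a cell.

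The coordinates of $V$ and $z_t$, and the quantities $\|z_t\|^2$, are rational in $\theta$ of degree at most $4M^2m$. The cells are therefore determined by the signs of at most $(KMT)^C$ polynomials of degree at most $8M^2m$. Any $N$ polynomials of degree at most $d$ on $\mathbb R^p$ realize at most $(CdN)^p$ sign patterns [14]. The logarithm of the number of cells is thus at most $Cp\log(mKMT)$.

The partition does not depend on the $u_t$. Apply (19), independence and Markov's inequality at one point of each cell, and take a union bound. With probability at least $1-\alpha$, for all $\theta$,

$$
(M-1)\Psi(\theta,\theta_0)\ge\frac1{40}\sum_t\min(M,\mathcal B_t)-Cp\log(mKMT)-\log\frac1\alpha.
$$

With (18), this gives the next result.

**Theorem 3 (rational models).** *For every rational model satisfying (6), every $\theta_0\in\Theta$ and all $Q_1,\dots,Q_T>0$, with probability at least $1-\alpha$,*

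$$
\sum_{t=1}^T\min\big(M,\mathcal B_t(\hat\theta)\big)\le C\Big(p\log(mKMT)+\log\frac1\alpha\Big).\tag{20}
$$

The right-hand side involves neither the modular variates nor the signal-to-noise ratio, and $T<M$ is allowed. The class contains sums of sources with unknown amplitudes, directions and Doppler shifts on a uniform array. For these, use the cosine and sine of each frequency as parameters. It also contains Toeplitz, Kronecker and low-rank-plus-identity scatter models, estimated jointly with the mean.

Replacing $n$ snapshots by arbitrary vectors changes $\Psi$ by at most $2n$. Such corruption therefore adds at most $CMn$ to (20).

## 6. The risk for linear models

Let $\mu_t(\theta)=A_t\theta$, with $\theta\in\mathbb R^p$ and arbitrary $A_t\in\mathbb C^{M\times p}$. In (17) we compute the distances with a fixed working matrix $\tilde\Sigma$. We assume that the extreme eigenvalues of $\tilde\Sigma^{-1}\Sigma_0$ have ratio at most $1+\eta$, where $\eta\le1/2$ is an absolute constant chosen below.

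To remove the logarithm, we must handle all scalings of the snapshots at once. We combine a PAC-Bayesian perturbation argument, as in [15], with the leave-one-out bound on leverage scores used in [16].

Let $Z_t\in\mathbb C^{M\times p}$ be arbitrary, and put

$$
\Delta(h)=\sum_t\min(1,\|Z_th\|^2).
$$

Let $f_t:\mathbb C^M\to[-1,1]$ be independent random continuous functions satisfying, for positive absolute constants $C_0,c_0$ and $\lambda\le1$:

- **(a)** $f_t(z+v)+f_t(z-v)-2f_t(z)\le C_0\|v\|^2$;
- **(b)** $f_t(z)=\sup f_t$ whenever $\|z\|\ge10$;
- **(c)** $\mathbb Ee^{-\lambda Mf_t(z)}\le e^{-c_0M\min(1,\|z\|^2)}$.

We claim that, with probability at least $1-\alpha$, for all $h\in\mathbb R^p$,

$$
\lambda M\sum_tf_t(Z_th)\ge\frac{c_0}4M\Delta(h)-Cp-\log\frac1\alpha.\tag{21}
$$

Put $s=c_0M/200$ and $q=s/(1+s)$. Fix $\delta>0$, and write

$$
G_t=\mathrm{Re}[Z_t^HZ_t],\qquad G_J=\delta I+\sum_{t\in J}G_t.
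$$

Define a probability measure $\varpi$ on pairs $(J,h')$ as follows. Include each index in $J$ independently with probability $q$, and then draw $h'\sim\mathcal N(0,(sG_J)^{-1})$.

Given $h$, let $U=\{t:\|Z_th\|<10\}$. Define $\rho_h$ by sampling $J$ in the same way from $U$ only, and then setting $h'=h+v$ with $v\sim\mathcal N(0,(sG_J)^{-1})$. Then

$$
\mathrm{KL}(\rho_h\|\varpi)=|U^c|\log(1+s)+\frac s2\,\mathbb E_J[h^TG_Jh]\le50s\,\Delta(h)+\frac{s\delta}2\|h\|^2.\tag{22}
$$

Next we bound the size of the perturbation on $U$. Given $J$, the indices in $J$ satisfy $\sum_{t\in J}\mathbb E\|Z_tv\|^2\le p/s$.

For $t\in U\setminus J$, let $y_i$ be the eigenvalues of $G_J^{-1/2}G_tG_J^{-1/2}$, and let $y=\sum_i y_i$. Given $J$,

$$
\mathbb E\min(1,\|Z_tv\|^2)\le\min\Big(1,\frac ys\Big)\le\frac1q\,\frac y{1+y}\le\frac1q\sum_i\frac{y_i}{1+y_i}=\frac1q\mathrm{Tr}\{G_tG_{J\cup\{t\}}^{-1}\}.
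$$

The last trace does not depend on whether $t$ was selected. Therefore

$$
\mathbb E_J\sum_{t\in U\setminus J}\mathrm{Tr}\{G_tG_{J\cup\{t\}}^{-1}\}=\frac{1-q}q\,\mathbb E_J\sum_{t\in J}\mathrm{Tr}\{G_tG_J^{-1}\}\le\frac ps.
$$

Combining the two groups of indices gives

$$
\mathbb E_{\rho_h}\sum_{t\in U}\min(1,\|Z_tv\|^2)\le\frac ps\Big(1+\frac1q\Big)\le\frac{Cp}M.\tag{23}
$$

For $t\in U$, use the symmetry of $v$, property (a), $|f_t|\le1$ and (23). For $t\notin U$, use (b). We get

$$
\mathbb E_{\rho_h}\sum_tf_t(Z_th')\le\sum_tf_t(Z_th)+\frac{Cp}M.
$$

Symmetry also gives $\mathbb E_{\rho_h}\Delta(h')\ge\Delta(h)/2$, because $\max(\|z+v\|,\|z-v\|)\ge\|z\|$.

By (c), the random variable

$$
\Xi=\int\exp\Big\{c_0M\Delta(h')-\lambda M\sum_tf_t(Z_th')\Big\}\,d\varpi
$$

has mean at most one. So $\Xi\le1/\alpha$ with probability at least $1-\alpha$. On that event, apply the inequality

$$
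\mathbb E_\rho\varphi\le\mathrm{KL}(\rho\|\varpi)+\log\int e^\varphi\,d\varpi
$$

to the exponent in $\Xi$, simultaneously for all $\rho_h$. Since $50s=c_0M/4$, this yields (21) with the extra term $-s\delta\|h\|^2/2$. The events on which these weakened inequalities hold for all $h$ decrease as $\delta\downarrow0$, and (21) holds on their intersection. The claim follows.

We apply it with

$$
Z_t=\frac{\Sigma_0^{-1/2}A_t}{\sqrt{Q_t}},\qquad f_t(z)=\chi\Big(\frac{\|W^{1/2}(u_t-z)\|}{\|W^{1/2}u_t\|}\Big),
$$

where $W\propto\Sigma_0^{1/2}\tilde\Sigma^{-1}\Sigma_0^{1/2}$ is scaled so that $I\preceq W\preceq(1+\eta)I$. For $h=\theta-\theta_0$ we have $\Psi(\theta,\theta_0)\ge\sum_tf_t(Z_th)$.

If $\|z\|\ge10$, the argument of $\chi$ exceeds $7$, which gives (b). Since $\chi$ is constant near $0$, $f_t$ is a smooth function of a ratio of quadratic forms. For $\|z\|\le11$, its derivatives of order at most three in $(u_t,z,W)$ are bounded by absolute constants, with $W$ measured in operator norm. This gives (a).

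For (c), let $m_W(z)=\mathbb Ef_t(z)$. When $W=I$ we have $\mathcal B=M\|z\|^2/4$, so (19) and Jensen's inequality give

$$
m_I(z)\ge\min(1,\|z\|^2)/80.
$$

The function $m_W-m_I$ is even, vanishes at $0$ and for $\|z\|\ge10$, and has Hessian bounded by $C\eta$. For $\eta$ small enough, therefore, $m_W(z)\ge\min(1,\|z\|^2)/160$.

Since $f_t(0)=0$ for all $u_t$, the Lipschitz constant $L$ of $f_t(z)$ in $u_t$ is at most $C\min(1,\|z\|)$. On the sphere, an $L$-Lipschitz function satisfies $\mathbb Ee^{\beta(f-\mathbb Ef)}\le e^{\beta^2L^2/(2M)}$ for every real $\beta$ [17]. Taking $\beta=-\lambda M$ with $\lambda$ small gives (c).

Equations (18) and (21) now show that $M\Delta(\hat\theta-\theta_0)\le C(p+\log(1/\alpha))$. Note that $2M\Delta$ is the capped Slepian–Bangs form

$$
\mathcal D(h)=\sum_t\min(2M,\,h^TF_th),\qquad F_t=\frac2{\sigma_t^2}\mathrm{Re}[A_t^H\Sigma_0^{-1}A_t],\qquad F=\sum_tF_t.\tag{24}
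$$

For compound-Gaussian noise, let $\mathcal D^\tau$, $F_t^\tau$ and $F^\tau$ denote (24) with $\tau_t$ in place of $\sigma_t^2$. To pass to $\mathcal D^\tau$, apply (21) again, with

$$
Z_t=\frac{\Sigma_0^{-1/2}A_t}{\sqrt{M\tau_t}},\qquad f_t(z)=\min(1,\|z\|^2)\,\mathbf 1\{\gamma_t\le4M\}.
$$

Properties (a) and (b) are immediate. Write $y=\min(1,\|z\|^2)$. Since $\Pr(\gamma_t>4M)\le e^{-M}$,

$$
\mathbb Ee^{-Mf_t(z)/2}\le e^{-My/2}\big(1+e^{-M}(e^{My/2}-1)\big)\le e^{-My/2+ye^{-M/2}}\le e^{-My/4},
$$

which is (c). Moreover, $2M\sum_tf_t(Z_th)\le4\mathcal D(h)$. Hence, with probability at least $1-\alpha$, we have $\mathcal D^\tau(h)\le C(\mathcal D(h)+p+\log(1/\alpha))$ for all $h$.

For a lower bound, reveal the $\tau_t$ and $\Sigma_0$, and give $\theta_0$ the prior $\mathcal N(0,\delta^{-1}I)$. Given the data, the error $h$ of any estimator is Gaussian with covariance $(F^\tau+\delta I)^{-1}$. Conditionally on the data, $Y_t=h^TF_t^\tau h$ therefore satisfies

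$$
\mathbb EY_t\ge l_t:=\mathrm{Tr}\{F_t^\tau(F^\tau+\delta I)^{-1}\},\qquad\mathbb EY_t^2\le3(\mathbb EY_t)^2.
$$

Also $l_t\le\operatorname{rank}F_t^\tau\le2M$. The Paley–Zygmund inequality gives $\Pr(Y_t\ge l_t/2)\ge1/12$, so $\mathbb E\min(2M,Y_t)\ge l_t/24$. If $F^\tau$ is nonsingular, then $\sum_tl_t\to p$ as $\delta\downarrow0$. We have established the following.

**Theorem 4 (linear models).** *There are absolute constants $\eta,C>0$ such that, for every $M\ge2$, all $T$ and $p$, and every design $A_1,\dots,A_T$:*

1. *For all $Q_1,\dots,Q_T>0$, with probability at least $1-\alpha$,*
$$
\mathcal D(\hat\theta-\theta_0)\le C\big(p+\log(1/\alpha)\big).
$$
2. *In compound-Gaussian noise with arbitrary textures, the same bound holds for $\mathcal D^\tau$. In particular, $\mathbb E\,\mathcal D^\tau(\hat\theta-\theta_0)\le Cp$.*
3. *If $F^\tau$ is nonsingular, every estimator $\tilde\theta$, even one that knows the textures and $\Sigma_0$, satisfies*
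$$
\sup_{\theta_0}\mathbb E\,\mathcal D^\tau(\tilde\theta-\theta_0)\ge p/24.
$$

At most $C(p+\log(1/\alpha))/(2M)$ snapshots reach the cap, and none does if this number is below one. Also,

$$
\mathcal D(h)\ge\min\Big(h^TFh,\ \frac{2M}{\lambda_*}\Big),\qquad\lambda_*=\max_t\|F^{-1/2}F_tF^{-1/2}\|,\tag{25}
$$

so the cap is inactive when no snapshot dominates. Some such restriction is needed. With two snapshots of a common mean, one of them almost noiseless, the data cannot reveal which one it is. For a common mean, the bounds of [7, 8] leave out a single sample, whereas ours may leave out a bounded number.

A suitable $\tilde\Sigma$ can be obtained from $CM$ independent noise-only snapshots. In real dimension $d$, Tyler's estimator based on $n\ge Cd/\epsilon^2$ samples has relative operator error at most $\epsilon$ with probability at least $1-e^{-c\epsilon^2n}$, for small $\epsilon$ [6]. Apply it in $\mathbb R^{2M}$, and average the resulting quadratic form over $x\mapsto ix$.

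We finish by returning to (1) with an exact constant. Fix $M$ and $p$, take $\tilde\Sigma=\Sigma_0$, and let $T\to\infty$ with $\lambda_*\to0$. Reparametrize by $h=(F/2M)^{1/2}(\theta-\theta_0)$. Then $z_t=Z_th$ with $\sum_t\|z_t\|^2=\|h\|^2$ and $\max_t\|Z_t\|\to0$. We have

$$
\log r_t=-\mathrm{Re}[u_t^Hz_t]+\tfrac12\|z_t\|^2-(\mathrm{Re}[u_t^Hz_t])^2+O(\|z_t\|^3),
$$

and $\mathbb E(\mathrm{Re}[u_t^Hz_t])^2=\|z_t\|^2/(2M)$. By Chebyshev's inequality, uniformly for bounded $h$,

$$
\sum_t\log r_t=-\zeta^Th+\frac{M-1}{2M}\|h\|^2+o_P(1),\qquad\zeta=\sum_t\mathrm{Re}[Z_t^Hu_t].
$$

Lindeberg's theorem gives $\zeta\Rightarrow\mathcal N(0,I/(2M))$. Put $h^*=M\zeta/(M-1)$. Since $\psi(r)=\tanh(\frac12\log r)$, uniformly for bounded $h$,

$$
\Psi(h,h^*)=\frac{M-1}{4M}\|h-h^*\|^2+o_P(1).
$$

For unbounded $h$, use $|\psi(r_t)|\le\min(1,\|z_t\|)$ together with

$$
\tanh(a-b)=\tanh a-b+b\tanh^2a+O(b^2),
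$$

which holds uniformly in $a$. With (21), these give, uniformly in $h$,

$$
\Psi(h,h^*)\ge\Psi(h,0)-o_P(1)\Delta(h)-O_P(1)\ge(c-o_P(1))\Delta(h)-O_P(1).
$$

By (25), the last expression is positive outside a ball of radius $O_P(1)$. Hence $\Upsilon(h^*)=o_P(1)$, and so $\Psi(\hat h,h^*)\le\Upsilon(\hat h)=o_P(1)$. Theorem 4 and (25) give $\hat h=O_P(1)$. It follows that $\hat h-h^*=o_P(1)$, which proves our last result.

**Proposition 5 (limiting information).** *Under these assumptions, $F_*^{1/2}(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,I)$, where*

$$
F_*=\frac2M\sum_{t=1}^T\frac{(M-1)^2}{Q_t}\,\mathrm{Re}[A_t^H\Sigma_0^{-1}A_t].\tag{26}
$$

This is the first term of (1), with $\mathbb E[Q\phi^2(Q)]$ replaced by the realized quantity $(M-1)^2/Q_t$. Locally, $\hat\theta$ weights each snapshot by its inverse squared residual, as in the proposal of Neyman and Scott [4].

As illustrations, take identical matrices $A_t$ with $F_t$ nonsingular, and independent, identically distributed modular variates. When the expectations are finite, the efficiency relative to (1) is $(M-1)^2\,\mathbb E[1/Q]/\mathbb E[Q\phi^2(Q)]$.

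- For Gaussian noise, it equals $1-1/M$.
- For Student noise with $d$ degrees of freedom, $\mathbb E[1/Q]=1/(M-1)$. The value of $\mathbb E[Q\phi^2(Q)]$ found in [1] then gives efficiency $1-\frac{d+1}{M(d+M)}$.
- For K-distributed noise with texture shape $\beta<1$, the CRB vanishes [2]. Any fixed number of the smallest textures are $O_P(T^{-1/\beta})$, so Theorem 4 gives squared error $O_P(T^{-1/\beta})$ without knowledge of $\beta$.

## 7. Conclusion

With two or more sensors, Gaussian distances computed from the noise power of each snapshot govern finite-sample estimation in every EC distribution, and the estimator needs neither the generator nor the powers. For arbitrary models, the comparison is with a nearly Gaussian informed observer, at a cost in risk and sample size that depends only on $K$. For linear models, it is with the exact known-texture problem on all snapshots, and only an absolute factor is lost in the capped loss.

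The finite-sample constants have not been optimized, and nothing is claimed for a single sensor. Efficient computation of (12) and (17) for large $p$ remains open.

## References

[1] O. Besson and Y. I. Abramovich, "On the Fisher information matrix for multivariate elliptically contoured distributions," *IEEE Signal Process. Lett.*, vol. 20, 2013.

[2] Y. I. Abramovich, O. Besson and B. A. Johnson, "Bounds for maximum likelihood regular and non-regular DoA estimation in K-distributed noise," arXiv:1505.03789, 2015.

[3] S. Fortunati, F. Gini, M. S. Greco, A. M. Zoubir and M. Rangaswamy, "Semiparametric CRB and Slepian–Bangs formulas for complex elliptically symmetric distributions," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[4] J. Neyman and E. L. Scott, "Consistent estimates based on partially consistent observations," *Econometrica*, vol. 16, 1948.

[5] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.*, vol. 15, 1987.

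[6] L. C. Lau and A. Ramachandran, "Optimal bounds for Tyler's M-estimator for elliptical distributions," arXiv:2510.13751, 2025.

[7] F. Chierichetti, A. Dasgupta, R. Kumar and S. Lattanzi, "Learning entangled single-sample Gaussians," *Proc. SODA*, 2014.

[8] S. Compton and G. Valiant, "Near-optimal mean estimation with unknown, heteroskedastic variances," *Proc. STOC*, 2024; arXiv:2312.02417.

[9] Y. Han, A. Shetty and J. Shkrob, "An empirical Bayes perspective on heteroskedastic mean estimation," arXiv:2603.13499, 2026.

[10] S. Compton and T. Schramm, "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," arXiv:2608.18402, 2026.

[11] D. Haussler and M. Opper, "Mutual information, metric entropy and cumulative relative entropy risk," *Ann. Statist.*, vol. 25, 1997.

[12] T. Zhang, "From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation," *Ann. Statist.*, vol. 34, 2006.

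[13] Y. Baraud and L. Birgé, "Rho-estimators revisited: general theory and applications," *Ann. Statist.*, vol. 46, 2018.

[14] R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *C. R. Acad. Sci. Paris*, vol. 316, 1993.

[15] J.-Y. Audibert and O. Catoni, "Robust linear least squares regression," *Ann. Statist.*, vol. 39, 2011.

[16] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, "Uniform sampling for matrix approximation," *Proc. ITCS*, 2015.

[17] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.
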